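# Clipped or Linear? The Exact Cost of Confidence for Integrating and Recovering Unbounded Sobolev Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions in $W^s_p$ with $sp\le d$ can be unbounded, so their values at random nodes are heavy-tailed. We determine, up to constants, the smallest error with which such functions can be integrated or recovered in $L_q$ from $n$ values with failure probability $\delta$. The results hold for every $n$ and every $\delta<1/4$, and answer questions of Kunsch and Rudolf and of Kunsch. The median trick multiplies the sample size by $\log(1/\delta)$. We show that the true factor due to singularities is $\log(1/\delta)/\log\log(1/\delta)$ for $sp<d$, and $(\log(1/\delta))^{1-1/p}$ for $sp=d$. A nonadaptive method attains these orders by clipping a stratified reconstruction around a robust anchor, and no adaptive method does better. We also find the exact error order of linear quadrature, which identifies when clipping is necessary.

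## 1 Introduction

Random sampling makes it possible to integrate and reconstruct functions with singularities at unknown locations. A node that falls near a singularity, however, returns a very large value, and a linear method passes this value on to its output. The usual remedy is to repeat the computation about $\ell=\log(4/\delta)$ times and take a median. Whether this is the right price for confidence $1-\delta$ has been open.

Kunsch and Rudolf [2] determined the optimal integration error on the unit ball of $W^s_p$ when $sp>d$. For $sp\le d$ and $n\gtrsim\ell$, their bounds leave the gap
$$
n^{-s/d}\Big(\frac{\ell}{n}\Big)^{1-1/\min\{p,2\}}
\lesssim e^{\rm int}(n,\delta)\lesssim
\Big(\frac{\ell}{n}\Big)^{s/d+1-1/\min\{p,2\}} .
$$
They conjectured that the influence of $\delta$ is smaller than in the upper bound, at least near $sp=d$. They also proposed the corresponding problem for $L_q$-recovery [2, Remark 3.7]. Kunsch [3, Remark 2.4] restated the integration problem as open, and left undetermined the joint dependence on $(n,\delta)$ for linear rules.

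We settle these three problems. Our starting point is the comparison of clipped and unclipped averages that Suvorikova et al. [1] developed for SGD. An unclipped average has a Gaussian term and a one-outlier term. A threshold that balances bias against bounded increments removes the polynomial confidence dependence of the second term.

For Sobolev functions this balance can be struck at two scales: that of the sampling noise, and that of the error of a coarse anchor. The second threshold is larger by a power of $\ell$. It is therefore exceeded far fewer than $\ell$ times, even at confidence $1-\delta$.

**Contributions.**

- **Exact orders for integration and recovery.** Theorem 4.1 gives matching bounds on every bounded Lipschitz domain. For example, the integration error on $W^1_2$ in three dimensions has order $\min\{1,(\ell/(n\log\ell))^{5/6}\}$. The previous lower bound was $n^{-5/6}\ell^{1/2}$.
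- **An answer to the conjecture.** For $p\le2$ and $sp<d$, the power of $\ell$ given by the median trick cannot be lowered, however close $sp$ is to $d$. Exactly a factor $\log\ell$ can be saved in the sample size. The power does drop when $sp=d$, and for large $n$ when $p>2$.
- **The exact order for linear rules.** Theorem 4.2 shows that a Fuk–Nagaev bound is optimal among all linear rules when $sp<d$. When $sp=d$, linear rules are as good as nonlinear ones.

**Related work.** Heinrich [4] obtained the optimal mean errors by interpolating at randomly shifted nodes. Our unclipped rule is a variant of Kunsch's stratified control variates [3], with independent shifts in different cells. For $sp<d$, Kunsch proved the bound $n^{-s/d-1+1/\min\{p,2\}}\delta^{-(1/p-s/d)}$. He showed that its power of $\delta$ is unavoidable for each fixed nonzero linear rule, and that the bound is sharp for his own rule when $p\le2$.

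The balanced threshold and the Gaussian-dominance comparison are taken from [1], which also studies clipping differences from an anchor. We use three further known ideas: the resistance of $L_1$ polynomial regression to outliers (see [7]), Lepski's selection rule [8] as applied to confidence levels in [9], and the cutoffs showing that points have zero Sobolev capacity [6].

**Organization.** Section 2 describes the sampling scheme and its concentration. Section 3 states the upper bounds, Section 4 their optimality, and Section 5 the comparison between linear and clipped methods. The proofs are in the appendices.

## 2 Problem Setting and Local Estimates

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $s\ge1$ an integer, and $1\le p<\infty$. We assume either $sp<d$ (the *subcritical* case) or $sp=d$ and $p>1$ (the *critical* case). These are the cases in which $W^s_p(\Omega)$ contains unbounded functions. Put
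$$
r=\frac sd,\qquad \theta=\frac1p-r\in[0,1),\qquad p^*=\frac1\theta\in(p,\infty],
$$
and fix $1\le q<p^*$. In the critical case, $p'=p/(p-1)$. Throughout, $0<\delta<1/4$, so that $\ell=\log(4/\delta)>e$. Constants depend only on $\Omega,s,p,q$.

Let $e^{\rm int}(n,\delta)$ be the infimum of all $\varepsilon$ for which some randomized algorithm $A$, using at most $n$ adaptively chosen function values, satisfies
$$
\mathbb P\Big(\Big|A(f)-\int_\Omega f\Big|>\varepsilon\Big)\le\delta
\qquad\text{whenever }\|f\|_{W^s_p}\le1 .
$$
Define $e^{q}(n,\delta)$ in the same way with the error $\|A(f)-f\|_q$. Define $e^{\rm lin}(n,\delta)$ by restricting integration to rules $\sum_{i\le n}w_if(x_i)$ whose random nodes and weights do not depend on $f$. Our nodes have densities and our lower bounds use continuous functions, so the choice of representatives plays no role.

The results are expressed through
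$$
\kappa=\begin{cases}\ell/\log\ell,& sp<d,\\ \ell^{1-1/p},& sp=d,\end{cases}
\qquad
\Gamma=\begin{cases}n^{-r}\sqrt{\ell/n},& p>2,\\ 0,& p\le2,\end{cases}
$$
and the rates
$$
R_{\rm int}=\min\Big\{1,\ \Gamma+\Big(\frac\kappa n\Big)^{1-\theta}\Big\},
\qquad
R_q=\min\Big\{1,\ n^{-r}+\Big(\frac\kappa n\Big)^{1/q-\theta}\Big\}.
$$

### 2.1 Cells and moment scales

For $M\ge1$, let $\mathcal T_M$ be the Voronoi partition of $\Omega$ generated by a maximal $M^{-1/d}$-separated subset. By the cone condition, each cell $T$ admits cubes $T^-\subset T\subset T^+$ of volume $\asymp1/M$. The cubes $T^+$ have bounded overlap, and there are $\asymp M$ cells.

Let $\mathcal P$ be the space of polynomials of degree less than $s$. Scaling and equivalence of norms give
$$
\|\pi\|_{L_\infty(T^+)}\lesssim M\|\pi\|_{L_1(T)},\qquad \pi\in\mathcal P. \tag{1}
$$
Let $\Pi_M$ be the cellwise $L_2$-projection onto $\mathcal P$. Its kernel $K_T$, taken with respect to the uniform probability on $T$, is bounded by a constant because of (1).

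Fix $f$ with $\|f\|_{W^s_p}\le1$ and extend it boundedly to $W^s_p(\mathbb R^d)$. Let $a_T$ be the order-$s$ seminorm of the extension on $T^+$, so that $\sum_Ta_T^p\lesssim1$. The Sobolev–Poincaré inequality gives $\|f-\Pi_Mf\|_{L_u(T)}\lesssim M^{\theta-1/u}a_T$ for finite $u\le p^*$. Hence
$$
\|f-\Pi_Mf\|_u\lesssim
\begin{cases}M^{-r},&1\le u\le p,\\ M^{\theta-1/u},& p\le u\le p^*,\ u<\infty.\end{cases} \tag{2}
$$
In the critical case, Trudinger's inequality also gives
$$
M\int_T\exp\big(c\,|f-\Pi_Mf|^{p'}/a_T^{p'}\big)\lesssim1, \tag{3}
$$
where $0/0=0$. See [5] for the extension and embedding theorems.

### 2.2 An unbiased reconstruction

Set $N=c_0n$. Perform the following steps independently in each $T\in\mathcal T_N$.

1. Place a scaled copy of a fixed unisolvent set for $\mathcal P$ in a subcube of $T^-$ with half its side length. Translate this subcube uniformly at random within $T^-$.
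2. Let $I_Tf\in\mathcal P$ interpolate $f$ at the translated nodes.
3. Draw an independent uniform point $X_T\in T$, and define on $T$
$$
Pf=I_Tf+\big(f(X_T)-I_Tf(X_T)\big)K_T(X_T,\cdot).
$$

For a small constant $c_0$ this uses at most $n$ values. If $N<1$, our methods return zero.

Write $\xi=Pf-\Pi_Nf$ and $W_T=\|\xi\|_{L_\infty(T)}$. Averaging over $X_T$ shows that $\mathbb E\xi=0$. Since $P$ reproduces polynomials, $W_T$ is at most a constant times the largest value of $|f-\Pi_Nf|$ at the nodes in $T$. Each node has density $\lesssim N$. Thus
$$
\sum_T\mathbb EW_T^u\lesssim N\|f-\Pi_Nf\|_u^u. \tag{4}
$$
In the critical case, (3) likewise gives $\mathbb E\exp(c(W_T/a_T)^{p'})\lesssim1$, with a smaller $c$.

### 2.3 Two balanced thresholds

For variables with $p$-th moment scale $\sigma$, the balanced threshold of [1] is $\sigma(N/\ell)^{1/p}$. We use
$$
\tau=N^{-r}\Big(\frac N\ell\Big)^{1/p},
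\qquad
\lambda=\Big(\frac\kappa N\Big)^{r}\Big(\frac N\kappa\Big)^{1/p}=\Big(\frac N\kappa\Big)^{\theta}.
$$
The first is balanced for the noise and appears only in the analysis. The second is balanced for the anchor error, with $\kappa$ in place of $\ell$. From (2), (4), $1\le\kappa\le\ell$ and $\ell^{1-1/p}\lesssim\kappa^{1-\theta}$, we obtain
$$
\sum_T\mathbb EW_T^p\lesssim\ell\tau^p,\qquad \tau\le\lambda,\qquad \tau\ell\lesssim\lambda\kappa. \tag{5}
$$

**Proposition 2.1 (few outliers).** Let $O$ be the union of the cells with $W_T>\lambda$, and put $\xi^0=\xi\mathbf 1_{\Omega\setminus O}$. With probability at least $1-\delta$,
$$
|O|\le C_0\frac\kappa N,\qquad
\Big|\int\xi^0\Big|\lesssim\Gamma+\lambda\frac\kappa N,\qquad
\|\xi^0\|_u\lesssim N^{-r}+\lambda\Big(\frac\kappa N\Big)^{1/u}\quad(u\in\{p,q\}).
$$
The constant $C_0$ does not depend on $q$. In the critical case, $|\int\xi|\lesssim\Gamma+\kappa/N$ holds on the same event.

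## 3 Finite-Sample Error Guarantees

The unclipped rule $\int Pf$ is linear and unbiased, because $\int\Pi_Nf=\int f$.

**Theorem 3.1 (unclipped quadrature).** Let $\|f\|_{W^s_p}\le1$. With probability at least $1-\delta$,
$$
\Big|\int Pf-\int f\Big|\lesssim
\begin{cases}\Gamma+n^{\theta-1}\delta^{-\theta},& sp<d,\\ \Gamma+\kappa/n,& sp=d.\end{cases}
$$

The clipped method uses the same function values. Put $M=N/(C_1\kappa)$, where $C_1\ge1$ is a large constant independent of $q$. If $M<1$, return $\widehat f=0$.

Otherwise, define the *anchor* $g$ on each coarse cell $B\in\mathcal T_M$ as a minimizer of $\|Pf-\pi\|_{L_1(B)}$ over $\pi\in\mathcal P$. Among the minimizers, take the one of least $L_2(B)$-norm. Return
$$
\widehat f=g+\operatorname{clip}_{2\lambda}(Pf-g),
\qquad \operatorname{clip}_b(y)=\max\{-b,\min\{y,b\}\},
$$
where clipping is applied pointwise.

**Theorem 3.2 (clipped reconstruction).** Let $\|f\|_{W^s_p}\le1$. With probability at least $1-\delta$,
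$$
\Big|\int\widehat f-\int f\Big|\lesssim R_{\rm int}
\qquad\text{and}\qquad
\|\widehat f-f\|_q\lesssim R_q .
$$

The nodes do not depend on $\delta$, and this allows us to remove $\delta$ from the method altogether.

**Corollary 3.3 (all confidence levels at once).** For integration, and for $L_q$-recovery, there is a nonadaptive algorithm that does not receive $\delta$ and satisfies the corresponding bound of Theorem 3.2 for every $\delta\in(0,1/4)$.

## 4 Minimax Orders

**Theorem 4.1 (arbitrary algorithms).** For all $n\ge1$ and $0<\delta<1/4$,
$$
e^{\rm int}(n,\delta)\asymp R_{\rm int},\qquad e^{q}(n,\delta)\asymp R_q .
$$

The lower bound explains the two forms of $\kappa$. Take a bump on a cube that contains $k$ nodes, and cut a small hole around the guessed position of each node. For $sp<d$, the norm stays of the same order if the holes have relative radius $k^{-C}$. All guesses are then correct with probability $e^{-O(k\log k)}$. For $sp=d$, the required radius is $\exp(-Ck^{1/(p-1)})$, and the probability is $e^{-O(k^{p'})}$. In both cases a failure probability $\delta$ permits $k\asymp\kappa$.

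**Theorem 4.2 (linear rules).** For all $n\ge1$ and $0<\delta<1/4$,
$$
e^{\rm lin}(n,\delta)\asymp
\begin{cases}\min\{1,\ \Gamma+n^{\theta-1}\delta^{-\theta}\},& sp<d,\\ R_{\rm int},& sp=d.\end{cases}
$$

The subcritical orders also hold for fractional smoothness. Define Besov spaces on $\Omega$ by restriction from $\mathbb R^d$.

**Corollary 4.3 (fractional smoothness).** Theorem 4.1 holds for the unit ball of $B^s_{p,v}(\Omega)$ for every real $0<s<d/p$ and every $1\le v\le\infty$.

## 5 When Is Clipping Necessary?

Inverting the rates gives the number of values needed for error $\varepsilon$, uniformly in $\delta$ and in $\varepsilon$ below a small constant. Put $N_0=(\ell/\varepsilon^2)^{1/(2r+1)}$ for $p>2$, and $N_0=0$ otherwise.

| Task | Order of the sample size |
|---|---|
| Integration | $N_0+\kappa\,\varepsilon^{-1/(1-\theta)}$ |
| Linear integration, $sp<d$ | $N_0+\delta^{-1/(p^*-1)}\varepsilon^{-1/(1-\theta)}$ |
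| $L_q$-recovery | $\varepsilon^{-1/r}+\kappa\,\varepsilon^{-1/(1/q-\theta)}$ |

For $sp=d$, clipping never improves the order of the integration error. For $sp<d$ there is a Gaussian-dominance boundary like the one in [1]. Since our bounds are two-sided, the condition is both necessary and sufficient.

**Proposition 5.1 (exact boundary).** Let $sp<d$, and consider a sequence of pairs $(n,\delta)$ with $e^{\rm int}(n,\delta)\to0$. The ratio $e^{\rm lin}/e^{\rm int}$ is bounded along the sequence if and only if
$$
n^{(1/2-1/p)_+}\,\delta^{\theta}\sqrt\ell
$$
is bounded away from zero.

Thus for $p\le2$, linear rules lose optimality as soon as $\delta\to0$. For $p>2$, they remain optimal down to a polynomially small failure probability.

## 6 Conclusion

For $sp\le d$, the cost of confidence due to singularities is governed by the number $\kappa$ of nodes from which a bump can be hidden. Clipping at the threshold balanced for this number is optimal for both integration and recovery. Our bounds count function values only, and the clipped method uses a bound on the norm of $f$. The constants are not uniform as $sp\uparrow d$.

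## Guide to the Appendices

| Appendix | Contents |
|---|---|
| A | Concentration of the sampling noise |
| B | Upper bounds |
| C | Lower constructions |
| D | Fractional smoothness and the crossover |

## A Concentration of the Sampling Noise

Let $Y_T\in[0,b]$ be independent and let $t>0$. Convexity gives $\mathbb E\exp(t\sum Y_T/b)\le\exp(e^t\sum\mathbb EY_T/b)$. Hence, with probability at least $1-e^{-2\ell}$,
$$
\sum_TY_T\le\frac1t\Big(e^t\sum_T\mathbb EY_T+2b\ell\Big). \tag{6}
$$

**Lemma A.1 (mass above the noise threshold).** With probability at least $1-2e^{-2\ell}$,
$$
\sum_{T:\,W_T>\tau}\min\{W_T,\lambda\}\lesssim\lambda\kappa .
$$
In the critical case $\lambda=1$, and the bound holds with $W_T$ in place of the minimum.

*Proof.* **Subcritical case.** Put $\lambda'=\lambda/\log\ell$. Then
$$
\frac{\lambda'}{\tau}=\frac{\ell^{1/p}\kappa^{-\theta}}{\log\ell}\ge\frac{\ell^r}{\log\ell}.
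$$
Markov's inequality and (5) give
$$
\sum_T\mathbb P(W_T>\tau)\lesssim\ell,\qquad
\sum_T\mathbb P(W_T>\lambda')\lesssim\ell^{1-rp}(\log\ell)^p\lesssim\ell^{1-rp/2}.
$$
Apply (6) to these two families of indicators, with $t=1$ and $t=(rp/2)\log\ell$ respectively. We obtain
$$
\#\{T:W_T>\tau\}\lesssim\ell,\qquad \#\{T:W_T>\lambda'\}\lesssim\kappa .
$$
The sum in the lemma is therefore $\lesssim\lambda'\ell+\lambda\kappa=2\lambda\kappa$.

**Critical case.** Put $Z_T=W_T/a_T$ and $x_T=a_T/\tau$. Since $\tau=\ell^{-1/p}$, we have $\sum_Tx_T^p\lesssim\ell$. We claim that
$$
\log\mathbb E\exp\big(x_TZ_T\mathbf 1\{x_TZ_T>1\}\big)\lesssim x_T^p .
$$
For $x_T\ge1$, use Young's inequality $x_TZ_T\le cZ_T^{p'}+Cx_T^p$ and $\mathbb E\exp(cZ_T^{p'})\lesssim1$. For $x_T<1$, the exponential is at most $1+x_T^pZ_T^pe^{Z_T}$, and $\mathbb EZ_T^pe^{Z_T}\lesssim1$ because $p'>1$.

By independence,
$$
\mathbb E\exp\Big(\tau^{-1}\sum_{W_T>\tau}W_T\Big)\le e^{C\ell}.
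$$
Markov's inequality bounds the sum by $(C+2)\tau\ell=(C+2)\kappa$, except with probability $e^{-2\ell}$. ∎

*Proof of Proposition 2.1.* Work on the event of Lemma A.1. Since $\tau\le\lambda$, every cell in $O$ contributes $\lambda$ to the sum in that lemma. This proves the bound on $|O|$.

For the integral, let $Y_T=\mathbf 1\{W_T\le\tau\}\int_T\xi$. These variables are independent, and $|Y_T|\lesssim\tau/N$. Since $\mathbb E\int_T\xi=0$, (5) gives
$$
\Big|\sum_T\mathbb EY_T\Big|\lesssim\frac1{N\tau^{p-1}}\sum_T\mathbb EW_T^p\lesssim\frac{\tau\ell}N .
$$
For $p>2$, (2) and (4) give $\sum\mathbb EY_T^2\lesssim N^{-1-2r}$. For $p\le2$, (5) gives $\sum\mathbb EY_T^2\lesssim\tau^2\ell/N^2$. By Bernstein's inequality, except with probability $2e^{-2\ell}$,
$$
\Big|\sum_TY_T\Big|\lesssim\Gamma+\frac{\tau\ell}N\lesssim\Gamma+\frac{\lambda\kappa}N .
$$
By Lemma A.1, the cells with $\tau<W_T\le\lambda$ add at most $C\lambda\kappa/N$. In the critical case the same holds for all cells with $W_T>\tau$. This proves both integral bounds.

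Finally, let $u\in\{p,q\}$. Lemma A.1 gives
$$
\|\xi^0\|_u^u\lesssim\frac1N\sum_TW_T^u\mathbf 1\{W_T\le\tau\}+\frac{\lambda^u\kappa}N .
$$
The sum over $T$ has expectation $\lesssim N^{1-ru}$ if $u\le p$, by (2) and (4). If $u\ge p$, its expectation is $\lesssim\tau^u\ell$, by (5). By (6) with $t=1$, the sum is $\lesssim N^{1-ru}+\tau^u\ell$, except with probability $e^{-2\ell}$. Also $\tau^u\ell\lesssim\lambda^u\kappa$ by (5), which gives the norm bound.

The total failure probability is at most $6e^{-2\ell}\le\delta$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 3.1

The critical case is part of Proposition 2.1. Let $sp<d$. The error is the sum of the independent centered variables $Y_T=\int_T\xi$. By (2) and (4),
$$
\Big(\sum_T\mathbb E|Y_T|^{p^*}\Big)^{1/p^*}\lesssim N^{\theta-1}.
$$
If $p^*\le2$, apply the von Bahr–Esseen inequality $\mathbb E|\sum Y_T|^{p^*}\le2\sum\mathbb E|Y_T|^{p^*}$, followed by Markov's inequality.

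If $p^*>2$, the Fuk–Nagaev inequality (see [1, Theorem A.1]) gives, with probability at least $1-\delta$,
$$
\Big|\sum_TY_T\Big|\lesssim\Big(\ell\sum_T\mathbb EY_T^2\Big)^{1/2}+\Big(\frac1\delta\sum_T\mathbb E|Y_T|^{p^*}\Big)^{1/p^*}.
$$
By (2) and (4), the first term is $\lesssim\Gamma$ for $p>2$. For $p\le2$ it is $\lesssim N^{\theta-1}\sqrt\ell\lesssim N^{\theta-1}\delta^{-\theta}$. ∎

### B.2 Proof of Theorem 3.2

If $M<1$, then $\kappa\gtrsim n$ and both rates have order one. The output zero suffices because $\|f\|_q\lesssim1$. Assume $M\ge1$, and work on the event of Proposition 2.1. Set $u=\max\{p,q\}$.

**The anchor.** Fix $B\in\mathcal T_M$. On $B$, put $\pi=g-\Pi_Mf$ and $y=Pf-\Pi_Mf$. By (1),
$$
\|\pi\|_{L_1(B\cap O)}\le CM|O|\,\|\pi\|_{L_1(B)}\le\frac{CC_0}{C_1}\|\pi\|_{L_1(B)}.
$$
Choose $C_1$ so that $CC_0/C_1\le1/4$.

The definition of $g$ gives $\|y-\pi\|_{L_1(B)}\le\|y\|_{L_1(B)}$. Use $|y-\pi|\ge|\pi|-|y|$ outside $O$, and $|y-\pi|\ge|y|-|\pi|$ on $O$. This yields
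$$
\tfrac12\|\pi\|_{L_1(B)}\le\|\pi\|_{L_1(B\setminus O)}-\|\pi\|_{L_1(B\cap O)}\le2\|y\|_{L_1(B\setminus O)} .
$$
By (1) and Hölder's inequality, $\|\pi\|_{L_u(B)}\lesssim\|y\|_{L_u(B\setminus O)}$. Summing $u$-th powers over $B$ gives
$$
\|g-\Pi_Mf\|_u\lesssim\|\xi^0\|_u+\|\Pi_Nf-\Pi_Mf\|_u .
$$
Since $u\ge p$ and $1\le\kappa\le N$, we have $N^{-r}\le(\kappa/N)^{1/u-\theta}=\lambda(\kappa/N)^{1/u}$. By (2) and Proposition 2.1, the anchor error $z=\Pi_Nf-g$ therefore satisfies
$$
\|z\|_u^u\lesssim\lambda^u\kappa/N. \tag{7}
$$

**The clipping error.** Write
$$
\widehat f=\Pi_Nf+\xi^0+\rho,\qquad \rho=\operatorname{clip}_{2\lambda}(z+\xi)-z-\xi^0 .
$$
At points outside $O$ with $|z|\le\lambda$, no clipping occurs and $\rho=0$. Everywhere, $|\rho|\le3\lambda+|z|$. Thus
$$
|\rho|\le4\lambda\mathbf 1_O+4|z|\mathbf 1\{|z|>\lambda\}.
$$
For $t\in\{1,q\}$, (7) gives
$$
\|\rho\|_t^t\lesssim\lambda^t|O|+\lambda^{t-u}\|z\|_u^u\lesssim\lambda^t\kappa/N .
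$$
Combining this with Proposition 2.1, (2) and $\int\Pi_Nf=\int f$, we obtain
$$
\Big|\int(\widehat f-f)\Big|\lesssim\Gamma+\Big(\frac\kappa N\Big)^{1-\theta},
\qquad
\|\widehat f-f\|_q\lesssim N^{-r}+\Big(\frac\kappa N\Big)^{1/q-\theta}.
$$
For $\ell\le n$ we have $\Gamma\le1$. For $\ell>n$,
$$
\Gamma\le n^{-r}(\ell/n)^{1-1/p}\lesssim(\kappa/n)^{1-\theta}. \tag{8}
$$
Both error bounds are therefore also $\lesssim1$. ∎

### B.3 Proof of Corollary 3.3

From one sample, compute the outputs $A_j$ of Theorem 3.2 at levels $\delta_j=4e^{-2^j}$, for $j=2,\dots,J$. Here $J$ is the first index at which $M<1$. Let $\varepsilon_j$ be the guaranteed errors. They are nondecreasing, and the last guarantee holds surely.

Return $A_{\widehat j}$, where $\widehat j$ is the least $j$ such that $\|A_j-A_i\|\le2\varepsilon_i$ for all $j\le i\le J$. The norm is the absolute value or the $L_q$-norm, according to the task.

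Given $\delta$, let $j$ be the least index with $2^j\ge\ell+\log2$, or $J$ if that is smaller. With probability at least $1-\delta$, all guarantees with $i\ge j$ hold. On this event $\widehat j\le j$, and the error is at most $3\varepsilon_j$. Finally, $2^j\le4\ell$, and multiplying $\ell$ by four changes either rate by a bounded factor. ∎

## C Lower Constructions

The upper bounds in Theorems 4.1 and 4.2 follow from Section 3, using the zero rule where it is better. For the lower bounds, fix a cube $Q\subset\Omega$ and a nonnegative $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=1$.

### C.1 A bump with holes

For a finite set $K$, let $K_h$ denote its closed $h$-neighborhood.

**Lemma C.1.** For each integer $k\ge1$ there is $h\in(0,1)$, with
$$
\log(1/h)\lesssim\begin{cases}\log(2k),& sp<d,\\ k^{1/(p-1)},& sp=d,\end{cases}
$$
that has the following property. For every set $K$ of at most $k$ points, some $w\in C_c^\infty((0,1)^d)$ vanishes on $K_h$ and satisfies $\|w\|_{W^s_p}\lesssim1$ and $\int w\ge1/2$.

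*Proof.* For $0<t\le1$, let $\chi_t$ be the indicator of $K_{3t/2}$, mollified at radius $t/4$. Then $0\le\chi_t\le1$, with $\chi_t=1$ on $K_t$ and $\chi_t=0$ outside $K_{2t}$. Its derivatives of order $m\ge1$ are $O(t^{-m})$ and are supported in $K_{2t}\setminus K_t$.

If $sp<d$, take $h=ck^{-1/(d-sp)}$ and $\chi=\chi_h$. Then $\|\chi\|_{W^s_p}^p\lesssim kh^{d-sp}\le1$. The support of $\chi$ has measure $\lesssim kh^d\le c^d$.

If $sp=d$, take
$$
J=\lceil Ck^{1/(p-1)}\rceil,\qquad h=2^{-2J},\qquad \chi=\frac1J\sum_{j=J+1}^{2J}\chi_{2^{-j}} .
$$
The derivatives of the summands have disjoint supports. Hence, for $1\le|\beta|\le s$,
$$
\|\partial^\beta\chi\|_p^p\lesssim J^{-p}\sum_{j=J+1}^{2J}k\,2^{j(|\beta|p-d)}\le kJ^{1-p}\le1 .
$$
The support of $\chi$ has measure $\lesssim k2^{-Jd}$.

In both cases $\chi=1$ on $K_h$. For small $c$ or large $C$, we have $\int\varphi\chi\le1/2$ uniformly in $k$. Take $w=\varphi(1-\chi)$. ∎

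### C.2 Lower bounds in Theorem 4.1

**The terms containing $\kappa$.** Run a given algorithm on the zero function, and let $X$ be its random set of nodes. Let $f$ be a fixed smooth function in the unit ball. On the event $f|_X=0$, the algorithm makes the same queries and returns the same output for $f$, $-f$ and $0$. By the triangle inequality, if this event has probability greater than $2\delta$, then the guaranteed error is at least $|\int f|$ for integration and at least $\|f\|_q$ for recovery.

Let $k=\min\{n,\lfloor c_1\kappa\rfloor\}$ with a small constant $c_1$, and suppose first that $k\ge1$. Divide $Q$ into congruent subcubes whose number is at least $2n/k$ and of that order. One of them, $B$, contains at most $k/2$ nodes in expectation. Thus $\#(X\cap B)\le k$ with probability at least $1/2$.

Identify $B$ with the unit cube, and take $h$ from Lemma C.1. Round the nodes in $B$ to a grid with covering radius $h$ and $O(h^{-d})$ points. This grid has at most $(C/h)^{dk}$ subsets of size at most $k$. So some fixed $K$ with $\#K\le k$ satisfies
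$$
\mathbb P(X\cap B\subset K_h)\ge\tfrac12(C/h)^{-dk}\ge
\begin{cases}e^{-C'k\log(2k)},& sp<d,\\ e^{-C'k^{p'}},& sp=d.\end{cases}
$$
For small $c_1$ this is at least $e^{-\ell/4}$. That exceeds $2\delta=8e^{-\ell}$, because $\ell>\log16$. Let $w$ be the function given by Lemma C.1 for this $K$.

If $k=0$, then $\kappa\asymp1$. Divide $Q$ into $\asymp n$ subcubes, at least $2n$ in number. One of them, $B$, contains no node with probability at least $1/2>2\delta$. Take $w=\varphi$.

In either case $|B|\asymp\min\{1,\kappa/n\}$. Let $f$ be $c|B|^{-\theta}$ times the copy of $w$ rescaled to $B$. For small $c$ it lies in the unit ball, and it vanishes on $X$ with probability greater than $2\delta$. Moreover,
$$
\int f\gtrsim|B|^{1-\theta},\qquad \|f\|_q\ge|B|^{1/q-1}\int f\gtrsim|B|^{1/q-\theta}.
$$

**The Gaussian term.** For $p\ge2$, Kunsch and Rudolf [2, Theorem 2.3 and its proof] show that $e^{\rm int}(n,\delta)\gtrsim n^{-r}\min\{1,\sqrt{\ell/n}\}$. This gives $\Gamma$ when $\ell\le n$. When $\ell>n$, inequality (8) shows that the bound already proved covers $\min\{1,\Gamma\}$.

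**The term $n^{-r}$.** We use Bakhvalov's classical averaging argument. Divide $Q$ into $L\asymp n$ congruent cubes with $L\ge2n$. Place on each a rescaled copy of $cL^{-r}\varphi$ with an independent fair sign. The sum lies in the unit ball.

Given the algorithm's randomness and its answers, the signs on at least $L/2$ unvisited cubes remain independent and fair. With probability at least $1/2$, at least $L/4$ of them disagree with the sign of the output's integral over the corresponding cube, counting zero as positive. Each disagreement contributes $\gtrsim L^{-r-1}$ to the $L_1$-error. Hence, for some fixed choice of signs, the $L_q$-error is $\gtrsim n^{-r}$ with probability at least $1/2>\delta$. ∎

### C.3 Lower bound in Theorem 4.2

Since $e^{\rm lin}\ge e^{\rm int}$, it remains to prove $e^{\rm lin}\gtrsim\min\{1,n^{\theta-1}\delta^{-\theta}\}$ for $sp<d$. Let $A$ be a linear rule with guaranteed error $\varepsilon>0$. We may assume that $\varepsilon$ is below a small constant.

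Let $\psi$ be the tensor cardinal B-spline of degree $s$. The *splines of level $j\ge0$* are $\psi_{j,k}=\psi(2^j\cdot-k)$ for $k\in\mathbb Z^d$. Each has integral $v_j=2^{-jd}$ and Sobolev norm at most $C_2v_j^\theta$. They satisfy the refinement relation
$$
\psi_{j,k}=\sum_{k'}b_{k'-2k}\,\psi_{j+1,k'},
$$
where $b$ is nonnegative and finitely supported, and $\sum_kb_{k'-2k}=1$ for each $k'$. The splines that appear on the right are the *children* of $\psi_{j,k}$. Their supports lie in its support.

Call a level-$j$ spline supported in $Q$ *accurate* if $|A\psi_{j,k}-v_j|\le C_2\varepsilon v_j^\theta$. Each such spline is accurate with probability at least $1-\delta$.

Let $j_0$ be the largest $j$ with $C_2\varepsilon v_j^\theta\le v_j/2$. An accurate spline of level $j_0$ has $A\psi_{j_0,k}\ge v_{j_0}/2$. By maximality of $j_0$, an accurate spline of any level $j\ge j_0$ satisfies
$$
|A\psi_{j,k}|\lesssim\varepsilon v_j^\theta. \tag{9}
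$$
Since $\varepsilon$ is small, $Q$ contains $\gtrsim1/v_{j_0}$ disjoint supports of level $j_0$. Choose a level-$j_0$ spline $\psi_*$ whose support contains a number $\nu$ of nodes with $\mathbb E\nu\lesssim nv_{j_0}$. Let $J\ge j_0$ be minimal with $v_J\le\delta/n$.

On the event that $\psi_*$ is accurate, expand it as follows. For $j=j_0,\dots,J-1$, refine each level-$j$ spline in the current expansion if all its children are accurate, and keep it otherwise. All splines in the final expansion are accurate. Their coefficients lie in $[0,1]$, by induction from $\sum_kb_{k'-2k}=1$.

Let $D_j$ count the inaccurate splines of level $j+1$ supported in $\operatorname{supp}\psi_*$. Then $\mathbb ED_j\lesssim\delta v_{j_0}/v_j$. Each child has a bounded number of parents, so at most $CD_j$ splines are kept at level $j<J$. At level $J$, at most $C\nu$ splines in the expansion have a nonzero value under $A$. Linearity and (9) give
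$$
\frac{v_{j_0}}2\,\mathbf 1\{\psi_*\text{ is accurate}\}\lesssim\varepsilon\Big(\sum_{j_0\le j<J}D_jv_j^\theta+\nu v_J^\theta\Big).
$$
Take expectations and divide by $v_{j_0}$. Since $\theta<1$ and $v_j>\delta/n$ for $j_0\le j<J$,
$$
1\lesssim\varepsilon\Big(\delta\sum_{j_0\le j<J}v_j^{\theta-1}+nv_J^\theta\Big)\lesssim\varepsilon\,n^{1-\theta}\delta^\theta .
$$
This is the required bound. ∎

## D Fractional Smoothness and the Crossover

*Proof of Corollary 4.3.* Fix an integer $S>s$, and use polynomials of degree less than $S$. In the subcritical case, the proofs of Proposition 2.1 and Theorem 3.2 use the smoothness of $f$ only through (2) with $u<p^*$.

Extend $f$ to $\mathbb R^d$. Whitney's inequality with averaged moduli of smoothness [10] gives
$$
\sum_{T\in\mathcal T_M}\inf_{\pi\in\mathcal P}\|f-\pi\|_{L_u(T^+)}^u\lesssim\omega_S(f,M^{-1/d})_u^u .
$$
Together with the embedding $B^s_{p,v}\subset B^{s-d/p+d/u}_{u,\infty}$ for $p\le u<p^*$, this proves (2) in that range. Hölder's inequality covers $u<p$.

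For the lower bounds, use the interpolation inequality $\|w\|_{B^s_{p,1}}\lesssim\|w\|_p^{1-s/S}\|w\|_{W^S_p}^{s/S}$ [11]. If $t\lesssim1$ and $|\partial^\beta w|\lesssim t^{-|\beta|}$ for $|\beta|\le S$, it gives
$$
\|w\|_{B^s_{p,v}}\lesssim t^{-s}|\operatorname{supp}w|^{1/p}.
$$
Apply this separately to the rescaled functions $\varphi$ and $\varphi\chi_h$, and to the signed sums of bumps. All norm bounds used in Appendix C.2 remain valid. The Gaussian term comes from [2, Lemma 2.1], which requires only that all signed sums of at least $5n+6$ disjointly supported bumps with equal integrals lie in the unit ball. Here these integrals have order $n^{-r-1}$, as before. ∎

*Proof of Proposition 5.1.* Put $H=n^{\theta-1}\delta^{-\theta}$. By Theorems 4.1 and 4.2 and the assumption $e^{\rm int}\to0$, the ratio is bounded exactly when $H\lesssim\Gamma+(\kappa/n)^{1-\theta}$.

It suffices to consider subsequences on which $\delta$ is bounded below or tends to zero. In the first case, this inequality and the stated condition both hold. In the second, $(\kappa/n)^{1-\theta}=o(H)$, so the inequality is equivalent to $H\lesssim\Gamma$. For $p\le2$ this fails, and so does the stated condition. For $p>2$ the two are equivalent, because $\Gamma/H=n^{1/2-1/p}\delta^\theta\sqrt\ell$. ∎
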